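# Maximal regularity and perturbation resilience of inertial proximal gradient and descent algorithms with application to signal recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the inertial proximal gradient algorithm responds to arbitrary, possibly non-summable, perturbations. The problem is convex and solvable, the step size is a constant not exceeding $1/L$, and the inertial parameters lie in $[0,\zeta]$ with $\zeta<1$. We bound the $\ell^p$ norm of the steps and optimality residuals by a constant times the sum of the initial distance to the solution set and the $\ell^p$ norm of the perturbations. For $1<p<\infty$ the bound holds in every Hilbert space, with a constant depending only on $p$ and $\zeta$. For $p=1$ and $p=\infty$, a constant independent of the problem exists if and only if the space is finite-dimensional. In finite dimension all these bounds follow from one inequality, valid under perturbed sufficient decrease and relative error conditions. Consequently, variable metric and block coordinate proximal gradient methods with uniformly admissible step sizes are bounded perturbation resilient on solvable convex problems in $\mathbb R^N$. No error bound or Kurdyka–Łojasiewicz inequality is assumed.

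**Keywords** Composite optimization · Inertial proximal gradient algorithm · Maximal regularity · Superiorization · Bounded perturbation resilience

**Mathematics Subject Classification** 47J25 · 49M37 · 65K10 · 90C25

## 1 Introduction

Let $H$ be a real Hilbert space, and let $\Gamma_0(H)$ denote the proper, lower semicontinuous, convex functions on $H$. We consider the non-smooth composite optimization problem

$$\min_{x\in H}\ \Phi(x):=\psi(x)+\varphi(x), \tag{1}$$

where $\psi,\varphi\in\Gamma_0(H)$, the function $\psi$ has an $L$-Lipschitz gradient, and the solution set $\Omega$ is nonempty. Regularized least squares models in signal recovery are the standard examples.

The *proximal gradient algorithm* iterates the operator

$$Tx=\mathbf{prox}_{\lambda\varphi}(x-\lambda\nabla\psi(x)). \tag{2}$$

For $0<\lambda<2/L$ it converges weakly, even when summable errors are added [1]. Guo and Cui [2] obtained strong convergence by including a viscosity term with a contraction $f$. Pakkaranang, Kumam, Berinde and Suleiman [3] then added an inertial step. For a constant step size their scheme is

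$$\theta_n=x_n+\zeta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nf(\theta_n)+(1-\alpha_n)T\theta_n+e(\theta_n). \tag{3}$$

Their analysis assumes that $\sum\|e(\theta_n)\|<\infty$ and $\zeta_n\|x_n-x_{n-1}\|/\alpha_n\to0$.

In the *superiorization methodology* [4], perturbations are introduced on purpose, to improve a secondary criterion. The basic algorithm must therefore be *bounded perturbation resilient*, meaning that it still converges to some solution under summable perturbations.

This theory has two limitations. First, many perturbations are not summable: the viscosity weights in (3) satisfy $\sum\alpha_n=\infty$, and rounding errors do not even tend to zero. Second, resilience is usually deduced from nonexpansiveness or Fejér monotonicity (see [5] for a recent instance), which inertial, coordinate and variable metric steps may lack.

Both limitations lead to one question: can the motion of the algorithm be much larger than the perturbations that drive it? For the iteration $x_{n+1}=T(\theta_n+e_n)$, put

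$$r_n=\|x_{n+1}-x_n\|+\lambda\operatorname{dist}(0,\partial\Phi(x_{n+1})),\qquad R_0=\operatorname{dist}(x_0,\Omega). \tag{4}$$

We ask whether

$$\|r\|_p\le C\,(R_0+\|e\|_p) \tag{5}$$

holds in the $\ell^p$ norm with $C$ independent of $\psi$ and $\varphi$. In the theory of evolution equations, such an estimate is called *maximal regularity*. For $0<\lambda\le1/L$ and $0\le\zeta_n\le\zeta<1$ we answer the question for every $p$.

- If $1<p<\infty$, then (5) holds in every Hilbert space, with $C=C(p,\zeta)$ (Theorem 1).
- If $H=\mathbb R^N$, then (5) holds for all $1\le p\le\infty$, with $C=C(N,\zeta)$ (Theorem 3).
- If $H$ is infinite-dimensional, then (5) fails for $p=1$ and $p=\infty$ (Example 1).

The finite-dimensional result comes from an inequality for general perturbed descent sequences (Theorem 2). That inequality also gives bounded perturbation resilience for a large class of descent operators (Theorem 4).

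For linear evolutions, maximal regularity in Hilbert spaces for $1<p<\infty$ is due to de Simon [6], and to Blunck [7] in discrete time. The obstructions at $p=1,\infty$ are also known [8, 9]. These proofs rest on linearity. For general convex $\Phi$, the case $p=2$ is the usual energy estimate, whose continuous version is due to Brezis [10]. We know of no earlier result of the form (5) for general convex $\Phi$, nonzero perturbations and $p\ne2$, even when $\zeta_n=0$.

Without perturbations or inertia, the case $p=1$ in $\mathbb R^N$ is the length bound of Böhm and Daniilidis [11], which uses self-contracted curves [12–15]. The descent theory of Attouch, Bolte and Svaiter [16] and its inexact version [17] assume the Kurdyka–Łojasiewicz inequality, which convex functions can violate [18]. The variable metric theory of Combettes and Vũ [19] restricts how consecutive metrics may change.

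Section 2 collects notation and elementary lemmas. Section 3 contains the algorithms, the main theorems and an application to signal recovery. Section 4 gives examples that delimit the results, and Section 5 concludes.

## 2 Preliminaries

We use the following notation.

1. For a sequence $a=\{a_n\}$ of numbers or vectors, $\|a\|_p$ is the $\ell^p$ norm of $\{\|a_n\|\}$.
2. The *slope* of $\Phi$ is $\sigma(x)=\operatorname{dist}(0,\partial\Phi(x))$. When it is finite, it is attained, and
$$\Phi(x)-\Phi(z)\le\sigma(x)\|x-z\|\qquad\forall z\in H. \tag{6}$$
3. An *interval* $[i,j]$ of indices is a finite set of consecutive integers.

**Lemma 1** [20, Theorem 18.15] *If $\psi$ is convex with a $1$-Lipschitz gradient, then $I-\nabla\psi$ is nonexpansive and*
$$\psi(y)\ge\psi(x)+\langle\nabla\psi(x),y-x\rangle+\tfrac12\|\nabla\psi(y)-\nabla\psi(x)\|^2\qquad\forall x,y\in H.$$

The next lemma is the proximal gradient inequality with an extra slope term. Refinements of this kind appear in [21].

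**Lemma 2** *Let $\lambda=1$, $L\le1$ and $x=Ty$. Then $\sigma(x)\le\|y-x\|$ and*
$$\Phi(x)+\tfrac12\|x-u\|^2+\tfrac12\sigma(x)^2\le\Phi(u)+\tfrac12\|y-u\|^2\qquad\forall u\in H. \tag{7}$$

*Proof* Put $g=y-x$ and $q=\nabla\psi(y)-\nabla\psi(x)$. Then $g-\nabla\psi(y)\in\partial\varphi(x)$, so $g-q\in\partial\Phi(x)$. By Lemma 1, $\|g-q\|\le\|g\|$. Add the subgradient inequality for $\varphi$ at $x$, the gradient inequality for $\psi$ at $y$, and the inequality of Lemma 1. The result is
$$\Phi(u)\ge\Phi(x)+\langle g,u-x\rangle+\tfrac12\|g-q\|^2-\tfrac12\|g\|^2,$$
which gives (7). □

**Lemma 3** (Minkowski–Radon, see [22]) *Let $\bar\nu$ be the centroid, within its affine hull, of a nonempty compact convex set $K\subset\mathbb R^N$. Then, for every $w\in\mathbb R^N$,*
$$\langle\bar\nu,w\rangle\ge\frac1{N+1}\max_{\nu\in K}\langle\nu,w\rangle+\frac N{N+1}\min_{\nu\in K}\langle\nu,w\rangle.$$

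**Definition 1** Fix $c\in(0,1]$. A *path* in a Euclidean space consists of:

- points $x_0,\dots,x_m$ and weights $h_k>0$ with $\|x_k-x_{k-1}\|\le h_k$;
- a set $G\subset P:=[1,m]$ of *regular* indices;
- vectors $\nu_k$ with $\|\nu_k\|\le1$, for $k\in G$.

Each $k\in G$ determines the $1$-Lipschitz affine function
$$\chi_k(z)=\langle\nu_k,z-x_{k-1}\rangle-ch_k.$$
For $I\subset P$, put $|I|=\sum_{k\in I}h_k$ and $B(I)=|I\setminus G|$. An interval $I=[i,j]$ is itself a path, from $x_{i-1}$ to $x_j$. Its *depth* is
$$D(I)=\max\big(\{0\}\cup\{-\chi_k(x_{i-1}):k\in I\cap G\}\big).$$
A path is *ordered* if there are real *levels* $\phi_k$, $k\in G$, such that $\chi_k(x_j)\ge0$ whenever $j,k\in G$ and $\phi_j\le\phi_k$.

**Lemma 4**

(i) *Suppose that every index of a set $X$ lies in an interval $I\subset U$ with $B(I)\ge\varepsilon|I|$. Then $|X|\le2B(U)/\varepsilon$.*

(ii) *Suppose that an interval $I$ is cut into consecutive intervals $I_1,\dots,I_q$ with $|I_i|\le M(D(I_i)+B(I))$. Then $|I|\le(M+1)^q(D(I)+B(I))$.*

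*Proof* (i) A minimal subcover by intervals covers each index at most twice.

(ii) We have $D(I_i)\le D(I)+\sum_{j<i}|I_j|$. Hence the numbers $D(I)+B(I)+\sum_{j\le i}|I_j|$ grow by a factor of at most $M+1$ at each $i$. □

## 3 Main results

**Assumption 1** The function $\psi:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $\varphi\in\Gamma_0(H)$, and $\Omega\ne\emptyset$.

**Assumption 2** The parameters satisfy $0<\lambda\le1/L$ and $0\le\zeta_n\le\zeta<1$.

> **Algorithm 3.1: Inertial proximal gradient algorithm with arbitrary perturbations**
>
> **Initialization:** Choose $x_{-1}=x_0\in H$. For $n=0,1,\dots$, do the following.
>
> **Step 1:** Choose $\zeta_n\in[0,\zeta]$ and $e_n\in H$, and set $d_n=\zeta_n(x_n-x_{n-1})+e_n$.
>
> **Step 2:** Set $x_{n+1}=T(x_n+d_n)$.

The choices in Step 1 may depend on the iterates in any way. The second algorithm also allows the inertial displacement to point in any direction, such as a descent direction of a secondary criterion. Related norm conditions on deviations are studied in [23].

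> **Algorithm 3.2: Proximal gradient algorithm with superiorization steps of inertial size**
>
> **Initialization:** Choose $x_{-1}=x_0\in H$. For $n=0,1,\dots$, do the following.
>
> **Step 1:** Choose $\beta_n\ge0$ and any $d_n$ with $\|d_n\|\le\zeta\|x_n-x_{n-1}\|+\beta_n$.
>
> **Step 2:** Set $x_{n+1}=T(x_n+d_n)$.

Algorithm 3.1 is an instance of Algorithm 3.2, with $\beta_n=\|e_n\|$.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\{x_n\}$ be generated by Algorithm 3.1. For every $1<p<\infty$,*
$$\|r\|_p\le C(p,\zeta)\,(R_0+\|e\|_p).$$
*Moreover, for every $\tau>0$, at most $C(\zeta)(R_0+\|e\|_1)/\tau$ indices satisfy $r_n>\tau$.*

The proof is guided by the splitting $\Phi=\Phi_\tau+(\Phi-\Phi_\tau)$, where $\Phi_\tau(x)=\inf_z\{\Phi(z)+\tau\|x-z\|\}$ is the Pasch–Hausdorff envelope. An inertial version of the first part handles $p<2$, and one of the second part handles $p>2$. Integrating over the truncation level $\tau$ is borrowed from the Lipschitz truncation method for elliptic systems [24].

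*Proof* **Step 1: We normalize the problem and treat $p=2$.**

After multiplying $\Phi$ by $\lambda$ and adding a constant, we may assume that $\lambda=1$, $L\le1$ and $\min\Phi=0$. Let $x^*=P_\Omega x_0$. Replace $x_{-1},x_0$ by $x^*$, replace $e_0$ by $e_0+x_0-x^*$, and replace $e_1$ by $e_1+\zeta_1(x^*-x_0)$. This leaves $x_n$ unchanged for $n\ge1$, and changes each of $e_0,e_1,r_0$ by at most $R_0$. So we may assume that $x_0\in\Omega$.

Put $\beta_n=\|e_n\|$, $v_n=x_n-x_{n-1}$, $\mu=1/(1-\zeta)$, $\kappa=(1+\zeta)/2$, and
$$W_n=\Phi(x_n)+\tfrac\kappa2\|v_n\|^2,\qquad S_n^2=\|v_n\|^2+\|v_{n+1}\|^2+\sigma(x_{n+1})^2.$$
By Lemma 2,
$$r_n\le2S_n,\qquad S_n\le2\|v_n\|+2\|v_{n+1}\|+\beta_n. \tag{8}$$
Convexity of the square gives
$$(\zeta s+\beta)^2\le\zeta s^2+\mu\beta^2. \tag{9}$$
Apply (7) with $u=x_n$, and use (9) and $1-\kappa=\kappa-\zeta=1/(2\mu)$. We obtain
$$\Delta_n:=W_n-W_{n+1}+\tfrac\mu2\beta_n^2\ \ge\ \frac{S_n^2}{4\mu}. \tag{10}$$
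Since $W_0=0\le W_n$, summing (10) proves the case $p=2$.

**Step 2: We construct a distance-like quantity.**

As in [25], let $t_n=1+\zeta_n+\zeta_n\zeta_{n+1}+\cdots$. Then $1\le t_n\le\mu$ and $t_n=1+\zeta_nt_{n+1}$. Put $q_n=x_n+(t_n-1)v_n$. For $\Phi(z)\le W_n$, define
$$\rho_n(z)=\big(\|q_n-z\|^2+6\mu^3(W_n-\Phi(z))\big)^{1/2}.$$
We show that, if $\Phi(z)\le\min\{W_n,W_{n+1}\}$, then
$$\rho_{n+1}(z)^2+2(W_{n+1}-\Phi(z))\le(\rho_n(z)+2\mu^2\beta_n)^2. \tag{11}$$

Write $t=t_{n+1}$. Apply (7) with $u=x_n+(z-x_n)/t$, use convexity, and multiply by $t^2$:
$$t^2\Phi(x_{n+1})+\tfrac12\|q_{n+1}-z\|^2\le(t^2-t)\Phi(x_n)+t\Phi(z)+\tfrac12\|q_n-z+te_n\|^2.$$
Consequently,
$$t(W_{n+1}-\Phi(z))+\tfrac12\|q_{n+1}-z\|^2\le(t^2-t)(W_n-W_{n+1})+\tfrac{\mu^2}2S_n^2+\tfrac12\|q_n-z+te_n\|^2.$$
By (10), the first two terms on the right add up to at most $3\mu^3\Delta_n$. Hence the left side of (11) is at most $\rho_n(z)^2+2\mu\beta_n\rho_n(z)+4\mu^4\beta_n^2$, which proves (11).

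**Step 3: We show that, for every $\tau>0$,**
$$\sum_n\min\{S_n,\tau\}^2\le28\mu^5\sum_n\min\{\beta_n^2,\tau\beta_n\}. \tag{12}$$

Define
$$E_n=\min\Big\{W_n,\ \inf_{\Phi(z)\le W_n}\big(\Phi(z)+\tau\rho_n(z)\big)\Big\}.$$
Then $E_n\ge0=E_0$. Let $\Phi(z)\le W_n$ and $R=\rho_n(z)+2\mu^2\beta_n$. We claim that
$$E_{n+1}\le\Phi(z)+\tau R-\tfrac\tau2\min\{R,\tau\}. \tag{13}$$
If $W_{n+1}-\Phi(z)\le\tau R/2$, this follows from $E_{n+1}\le W_{n+1}$. Otherwise (11) gives $\rho_{n+1}(z)^2<R^2-\tau R$. Then $R>\tau$ and $\rho_{n+1}(z)\le R-\tau/2$, and (13) follows again.

Inequality (12) will follow by summation from
$$E_{n+1}+\frac{\min\{S_n,\tau\}^2}{4\mu}\le E_n+7\mu^4\min\{\beta_n^2,\tau\beta_n\}. \tag{14}$$
We prove (14) in three cases.

*Case $E_n<W_n$.* Any $z$ with $\Phi(z)+\tau\rho_n(z)<W_n$ satisfies $\rho_n(z)^2>\tau\rho_n(z)$, so $R>\tau$. Taking the infimum in (13) gives $E_{n+1}\le E_n+2\mu^2\tau\beta_n-\tau^2/2$. This implies (14), because $2\mu^2\tau\beta_n-\tau^2/4\le4\mu^4\min\{\beta_n^2,\tau\beta_n\}$.

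*Case $E_n=W_n$ and $\beta_n\le\tau$.* Here (14) follows from (10).

*Case $E_n=W_n$ and $\beta_n>\tau$.* Take $z=x_n$ in (13). Since $\rho_n(x_n)\le2\mu^2\|v_n\|$ and $\kappa\ge1/2$,
$$E_{n+1}\le\Phi(x_n)+2\mu^2\tau(\|v_n\|+\beta_n)\le W_n+4\mu^4\tau^2+2\mu^2\tau\beta_n.$$
This implies (14).

By (12), at most $28\mu^5\|\beta\|_1/\tau$ indices satisfy $S_n>\tau$, which gives the last assertion of the theorem. For $1<p<2$, multiply (12) by $\tau^{p-3}$ and integrate over $(0,\infty)$:
$$\Big(\frac1p+\frac1{2-p}\Big)\sum_nS_n^p\le28\mu^5\Big(\frac1{p-1}+\frac1{2-p}\Big)\sum_n\beta_n^p.$$
This proves the theorem for $1<p<2$.

**Step 4: We construct an energy that detects only large slopes and large steps.**

Fix $\tau>0$ and put $A=32\mu^2$. Let $m_0=1$ and $m_{n+1}=1+\zeta_nm_n$, so that $1\le m_n\le\mu$. For $z\in\operatorname{dom}\Phi$, define
$$a_n=\tau\frac{x_n-z}{\|x_n-z\|}\quad(a_n=0\text{ if }x_n=z),\qquad w_n=v_n+m_na_n,$$
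$$F_n(z)=\Phi(x_n)-\Phi(z)-\tau\|x_n-z\|+\tfrac\kappa2\|w_n\|^2-5A^2\tau^2.$$
We show that $F_{n+1}(z)>0$ implies
$$S_n>\tau\quad\text{and}\quad F_{n+1}(z)\le F_n(z)+11\mu^3\beta_n^2-\frac{S_n^2}{8\mu}\mathbf 1_{\{S_n\ge A\tau\}}. \tag{15}$$

Expanding $\|w_n\|^2$ and $\|w_{n+1}\|^2$ and using (10), we get
$$F_{n+1}(z)-F_n(z)\le-\frac{S_n^2}{4\mu}+3\mu\tau S_n+\mu^2\tau^2+\tfrac\mu2\beta_n^2. \tag{16}$$
If $S_n\ge A\tau$, this gives (15).

Suppose that $S_n<A\tau$. Then $\|w_{n+1}\|\le2A\tau$, so $F_{n+1}(z)>0$ yields
$$\Phi(x_{n+1})-\Phi(z)-\tau\|x_{n+1}-z\|>3A^2\tau^2. \tag{17}$$
By (6) and $\sigma(x_{n+1})<A\tau$, it follows that
$$\sigma(x_{n+1})>\tau,\qquad\|x_{n+1}-z\|\ge3A\tau,\qquad\|x_n-z\|\ge2A\tau.$$
In particular $S_n>\tau$. If $\beta_n>\tau$, the right side of (16) is at most $11\mu^3\beta_n^2$, as required.

It remains to consider $S_n<A\tau$ and $\beta_n\le\tau$. Then $\|d_n\|\le2A\tau$, so (7) gives $\Phi(x_{n+1})\le\Phi(x_n)+2A^2\tau^2$. Together with (17), this shows that
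$$\Phi(x_n)-\Phi(z)\ge\tau\|x_n-z\|.$$
The point $u=x_n-\zeta_nm_na_n$ lies on the segment from $x_n$ to $z$. By convexity,
$$\Phi(u)\le\Phi(x_n)-(m_{n+1}-1)\tau^2.$$
Put $w=v_{n+1}+m_{n+1}a_n$. Then $x_n+d_n-u=\zeta_nw_n+e_n$, and
$$\tfrac12\|x_{n+1}-u\|^2=\tfrac12\|w-a_n\|^2=\tfrac12\|w\|^2-\langle a_n,v_{n+1}\rangle-m_{n+1}\tau^2+\tfrac12\tau^2.$$
Insert these relations and $\sigma(x_{n+1})>\tau$ into (7). The terms in $\tau^2$ cancel, and (9) gives
$$\Phi(x_{n+1})-\langle a_n,v_{n+1}\rangle+\tfrac12\|w\|^2\le\Phi(x_n)+\tfrac\zeta2\|w_n\|^2+\tfrac\mu2\beta_n^2. \tag{18}$$

By convexity of the norm, $\langle a_n,v_{n+1}\rangle\le\tau\|x_{n+1}-z\|-\tau\|x_n-z\|$. Moreover, $x_{n+1}-z-w$ is a positive multiple of $a_n$. Therefore
$$\|a_{n+1}-a_n\|\le\frac{2\tau\|w\|}{\|x_{n+1}-z\|}\le\frac{2\|w\|}{3A}.$$
Thus $\|w_{n+1}\|\le(1+\frac1{48\mu})\|w\|$. Since $\kappa=1-\frac1{2\mu}$, we obtain $\kappa\|w_{n+1}\|^2\le\|w\|^2$. Now (18) gives $F_{n+1}(z)\le F_n(z)+\frac\mu2\beta_n^2$, and (15) is proved.

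**Step 5: We treat $p>2$.**

Let $V_n=\max\{0,\sup_zF_n(z)\}$. These numbers are finite, and $V_0=0$. If $\|v_{n+1}\|>5A\tau$, then $F_{n+1}(x_{n+1})>0$. Hence (15) gives, for every $n$,
$$V_{n+1}+\frac{\|v_{n+1}\|^2}{8\mu}\mathbf 1_{\{\|v_{n+1}\|>5A\tau\}}\le V_n+11\mu^3\beta_n^2\mathbf 1_{\{S_n>\tau\}}.$$
Sum over $n<k$, multiply by $\tau^{p-3}$ and integrate. We get
$$\sum_{n<k}\|v_{n+1}\|^p\le88\mu^4(5A)^{p-2}\sum_{n<k}\beta_n^2S_n^{p-2}.$$
By (8) and $v_0=0$,
$$\sum_{n<k}S_n^p\le C\sum_{n<k}\big(\beta_n^2S_n^{p-2}+\beta_n^p\big),$$
with $C=C(p,\zeta)$. Young's inequality absorbs the terms in $S_n$ into the left side. Letting $k\to\infty$ completes the proof. □

The endpoints $p=1,\infty$ require two geometric lemmas. The first treats paths whose later points nearly lie in all earlier half-spaces. Its Step 2 uses the finite net argument for self-contracted curves [12–14]. An induction on the dimension is also used for such curves in [15].

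**Lemma 5** *For $N\ge0$ and $c\in(0,1]$ there is $\gamma\in(0,1]$ with the following property. If a path in dimension $N$ satisfies*
$$\chi_k(x_j)\ge-\gamma\,|[k,j]|\qquad\text{for all }k\le j\text{ in }G, \tag{19}$$
*then $D(P)+B(P)\ge\gamma|P|$.*

*Proof* For $N=0$ take $\gamma=c/2$. Then (19) with $j=k$ forces $G=\emptyset$.

Let $\gamma'$ be the constant for dimension $N-1$. Put
$$J=N+2,\qquad\vartheta=\frac{\gamma'}{56J},\qquad\eta=\vartheta^{2J+4},$$
and let $\gamma\le\gamma'/2$, to be fixed at the end. With $t_k=h_1+\dots+h_k$, define in $\mathbb R^{N+1}$
$$\hat x_k=(x_k,\gamma t_k),\qquad\hat\nu_k=(\nu_k,1),\qquad\hat y=(x_0,\gamma|P|+D(P)).$$
Then $\|\hat\nu_k\|\le2$ and $\|\hat x_k-\hat x_{k-1}\|\le2h_k$.

For $k\in G$ let $Z_k=\{\hat x_j:j\in G,\ j\ge k\}\cup\{\hat y\}$. By (19) and the definition of depth,
$$\langle\hat\nu_k,z-\hat x_{k-1}\rangle\ge ch_k,\quad\text{and so}\quad\|z-\hat x_{k-1}\|\ge ch_k/2,\qquad\forall z\in Z_k. \tag{20}$$
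Consider the unit vectors pointing from $\hat x_{k-1}$ to the points of $Z_k$. Call $k\in G$ *pointed* if their convex hull has distance at least $\eta$ from the origin.

**Step 1: We show that the set $X$ of all other indices satisfies $|X|\le4B(P)/\gamma'$.**

By Lemma 4(i), it suffices to place each $k\in X$ in an interval $I$ with $B(I)\ge\gamma'|I|/2$. If $k\notin G$, take $I=\{k\}$.

Let $k\in G$. Carathéodory's theorem gives at most $J$ distinct points $z_i=\hat x_{k-1}+\varrho_iw_i\in Z_k$, with $\varrho_i>0$ and $\|w_i\|=1$, and convex coefficients $\pi_i$ such that $\|\sum\pi_iw_i\|<\eta$. We may assume that $\pi_1\ge1/J$.

One of the ranges $[\vartheta^{2j+2},\vartheta^{2j})$, $1\le j\le J+1$, contains no coefficient. For that $j$, put $\omega=\vartheta^{2j}$ and discard the terms with $\pi_i<\omega$. The remaining terms include the first, and satisfy
$$\pi_i\ge\omega,\qquad\Big\|\sum\pi_iw_i\Big\|\le J\vartheta^2\omega. \tag{21}$$
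By (21), at least two terms remain, so some remaining $z_i$ is of the form $\hat x_j$.

Let $\varrho$ be the least remaining $\varrho_i$, and let $I$ be the shortest interval with first index $k$ and $|I|\ge\vartheta\varrho$. If $z_i=\hat x_j$, then $\varrho\le2|[k,j]|$. Hence $I$ exists and ends no later than any such $j$.

For $l\in I\cap G$ we therefore have $z_i\in Z_l$ and $\|\hat x_{l-1}-\hat x_{k-1}\|\le2\vartheta\varrho$. By (20), $\langle\hat\nu_l,w_i\rangle\ge-4\vartheta$ for all $i$. Then (21) gives $|\langle\hat\nu_l,w_1\rangle|\le6J\vartheta$.

The last coordinates of the $w_i$ are nonnegative, so by (21) that of $w_1$ is at most $J\vartheta$. Normalizing the first $N$ coordinates of $w_1$, we obtain a unit vector $u\in\mathbb R^N$ with
$$|\langle\nu_l,u\rangle|\le14J\vartheta=\gamma'/4\qquad\forall l\in I\cap G. \tag{22}$$

Next, let $z$ be the convex combination of the $z_i$ with coefficients proportional to $\pi_i/\varrho_i$. Since $\sum\pi_i/\varrho_i\ge\omega/\varrho$, (21) gives
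$$\|z-\hat x_{k-1}\|\le J\vartheta^2\varrho\le J\vartheta|I|.$$
Also $\langle\hat\nu_l,z-\hat x_{l-1}\rangle\ge ch_l$ for $l\in I\cap G$. It follows that $\chi_l(x_{k-1})\ge-2J\vartheta|I|$, so $D(I)\le\gamma'|I|/4$.

Project the points and vectors of the path $I$ onto $u^\perp$, keeping the weights. By (22), the projected path satisfies (19) with $\gamma'$ in place of $\gamma$, and its depth is at most $\gamma'|I|/2$. The induction hypothesis gives $B(I)\ge\gamma'|I|/2$.

**Step 2: We estimate the weight of the pointed indices.**

Fix a finite $\eta/2$-net of the unit sphere of $\mathbb R^{N+1}$. By separation and (20), each pointed $k$ can be assigned a vector $u$ of the net such that
$$\langle u,z-\hat x_{k-1}\rangle\ge\eta ch_k/4\qquad\forall z\in Z_k.$$
Let $S$ be the class of indices assigned to $u$, and let $k_1$ be its first element. For consecutive elements $k<k'$ of $S$, take $z=\hat x_j$, where $j$ is the last regular index before $k'$. This gives
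$$\langle u,\hat x_{k'-1}-\hat x_{k-1}\rangle\ge\eta ch_k/4-2B([k,k'-1]).$$
For the last element of $S$, take $z=\hat y$. Adding these inequalities yields
$$\frac{\eta c}4|S|\le\|\hat y-\hat x_{k_1-1}\|+2B(P)\le D(P)+\gamma|P|+2t_{k_1-1}+2B(P).$$

Order the classes by their first elements. Then $t_{k_1-1}$ is at most $|X|$ plus the weight of the earlier classes. Induction over the classes and Step 1 give
$$|P|\le M_1\big(D(P)+B(P)+\gamma|P|\big),$$
where $M_1$ depends on $N,c,\gamma'$ but not on $\gamma$. The choice $\gamma=\min\{\gamma'/2,1/(2M_1)\}$ finishes the proof. □

A small perturbation can raise the objective by a large amount, so perturbed algorithms need not satisfy (19). The next lemma allows the levels to rise and fall in any order.

**Lemma 6** *There is $M_0=M_0(N,c)\ge1$ such that every ordered path in $\mathbb R^N$ satisfies $|P|\le M_0(D(P)+B(P))$.*

*Proof* Let $\gamma$ be given by Lemma 5, and put $\delta=\gamma/(5(N+1))$. Partition the unit ball into finitely many cells of diameter at most $\delta$. The *color* of $k\in G$ is the cell containing $\nu_k$. We use induction on the number $q$ of colors that occur, which is bounded in terms of $N$ and $c$. If $q=0$, then $|P|=B(P)$.

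Let $q\ge1$. Starting from the left, cut $P$ into *blocks*, each a shortest interval containing all $q$ colors. A final remainder has fewer colors. By the induction hypothesis and Lemma 4(ii), we may assume that there is no remainder.

A block without its last index has fewer than $q$ colors, and a single index satisfies the assertion with constant $1/c$. By Lemma 4(ii), there is $M'=M'(N,c,q)$ such that
$$|I|\le M'(D(I)+B(I))\quad\text{for every interval }I\text{ meeting at most two blocks}. \tag{23}$$

Call a block $I$ *clean* if $|I|>M'B(I^-\cup I)$, where $I^-$ is the preceding block (empty for the first block). Otherwise call it *dirty*. The dirty blocks have total weight at most $2M'B(P)$. A *run* is a maximal union of consecutive clean blocks. Let $\mathcal N=\{\nu_k:k\in G\}$.

**Step 1: We show that a run $R$ from a point $y$ to a point $y+w$ satisfies**
$$\gamma|R|\le D(R)+M'B(R),\qquad D(R)\le\max\Big\{0,\max_{\nu\in\mathcal N}\langle\nu,w\rangle\Big\}+M'B(R). \tag{24}$$

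Call $k\in R\cap G$ a *record* if $\phi_k\le\phi_j$ for all earlier $j\in R\cap G$. A *gap* is a maximal interval of $R$ without records.

Every initial segment of a gap has depth zero. Indeed, a gap before the first record contains no regular index. Any other gap starts at $x_j$ for a record $j$, and its regular indices have levels above $\phi_j$.

Suppose that a gap begins in a block $I^-$ and contains the whole next block $I$. Applying (23) to its initial segment ending with $I$ gives $|I|\le M'B(I^-\cup I)$, although $I$ is clean. Hence each gap meets at most two blocks. By (23), the gaps have total weight at most $M'B(R)$.

Apply Lemma 5 to $R$, treating only the records as regular. This gives the first inequality in (24). If $j$ is the last record, then $\chi_k(x_j)\ge0$ for all $k\in R\cap G$, and $\|y+w-x_j\|\le M'B(R)$. This gives the second.

**Step 2: We show that the runs advance in a common direction.**

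Let $\bar\nu$ be the centroid of $\operatorname{conv}\mathcal N$. Let $R$ be a run with displacement $w$, preceded by a dirty block $I$ and followed by a dirty block $I'$. Put $\Gamma=|I|+|I'|+2M'B(R)$. We claim that
$$\langle\bar\nu,w\rangle\ge2\delta|R|-2\Gamma/\delta. \tag{25}$$
If $\Gamma>\delta|R|$, this follows from $\|w\|\le|R|$.

Let $\Gamma\le\delta|R|$. By (24), $\max_{\mathcal N}\langle\nu,w\rangle\ge(\gamma-\delta)|R|$. Since $I'$ contains all colors, some $k'\in I'\cap G$ satisfies $\langle\nu_{k'},w\rangle\ge(\gamma-2\delta)|R|$. For every $k\in I\cap G$, we then have
$$\chi_{k'}(x_k)\le-\langle\nu_{k'},w\rangle+\Gamma<0.$$
The path is ordered, so $\phi_k>\phi_{k'}$. Hence
$$0\le\chi_k(x_{k'})\le\langle\nu_k,w\rangle+\Gamma.$$
Since $I$ also contains all colors, $\min_{\mathcal N}\langle\nu,w\rangle\ge-2\delta|R|$. Lemma 3 now gives $\langle\bar\nu,w\rangle\ge2\delta|R|$, which proves (25).

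**Step 3: We complete the induction.**

If no block is dirty, use (24). Otherwise let $Q$ be the smallest interval containing all dirty blocks, and suppose that it goes from $y$ to $y'$. Adding (25) over the runs in $Q$, and bounding the displacement of each dirty block by its weight, we get
$$\langle\bar\nu,y'-y\rangle\ge2\delta|Q|-(4+12/\delta)M'B(P).$$
On the other hand, each regular index $k$ of the last dirty block satisfies
$$\langle\nu_k,y'-y\rangle\le-\chi_k(y)+\|y'-x_{k-1}\|\le D(Q)+2M'B(P).$$
That block contains all colors, so
$$\langle\bar\nu,y'-y\rangle\le D(Q)+2M'B(P)+\delta|Q|.$$
Thus $\delta|Q|\le D(Q)+18M'B(P)/\delta$. The path $P$ consists of $Q$ and at most two further runs. The assertion follows from (24) and Lemma 4(ii). □

**Theorem 2** *Let $\Phi\in\Gamma_0(\mathbb R^N)$, let $x_0$ be a minimizer of $\Phi$, and let $b\ge1$. Suppose that points $x_n$ and numbers $s_n,\beta_n\ge0$ satisfy, for $n\ge1$,*

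(H1) $\ \Phi(x_n)\le\Phi(x_{n-1})-s_n^2+\beta_n^2$;

(H2) $\ \|x_n-x_{n-1}\|\le bs_n$ *and* $\sigma(x_n)\le bs_n$.

*Then there is $M$, depending only on $N$ and $b$, such that*
$$\sum_{n:\ s_n>M\tau}s_n\le M\sum_{n:\ \beta_n>\tau}\beta_n\qquad\forall\tau>0. \tag{26}$$
*Consequently, $\|s\|_p\le M\|\beta\|_p$ for all $1\le p\le\infty$, and $\limsup s_n\le M\limsup\beta_n$.*

In applications, an arbitrary starting point is treated as a first perturbation, as in the proof of Theorem 1.

*Proof* **Step 1: We show that we may also assume $\sigma(x_{n-1})\le bs_n$.**

Define $\tilde s_n\ge0$ by $\tilde s_0=0$ and $\tilde s_n^2=s_n^2+\frac12\tilde s_{n-1}^2$. Let $\Psi(x,t)=\Phi(x)+t^2/2$ and $z_n=(x_n,\tilde s_n)$. Then $z_0$ minimizes $\Psi$, $\tilde s_{n-1}\le\sqrt2\,\tilde s_n$, and
$$\Psi(z_n)\le\Psi(z_{n-1})-\tfrac12\tilde s_n^2+\beta_n^2.$$
The slope of $\Psi$ at $z_n$ is at most $(b+1)\tilde s_n$. Thus $\Psi$, $z_n$ and $\tilde s_n/\sqrt2$ satisfy (H1), (H2) and the extra condition, with constant $2(b+1)$. Since $s_n\le\tilde s_n$, it suffices to prove the theorem for these data. We return to the original notation and put $s_0=0$.

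**Step 2: We identify ordered paths.**

Fix $\tau>0$. Put $U=\{k:s_k>2\tau\}$, $h_k=bs_k$ and $c=3/(4b^2)$. Call $k\in U$ regular if $\beta_k\le s_k/2$. For such $k$, let $\nu_k=-g/h_k$, where $g$ is the element of least norm in $\partial\Phi(x_{k-1})$. By Step 1, $\|\nu_k\|\le1$. The subgradient inequality and (H1) give
$$h_k\chi_k(z)\ge\Phi(x_k)-\Phi(z)\qquad\forall z. \tag{27}$$
Hence every interval contained in $U$ is an ordered path, with levels $\Phi(x_k)$.

Put $\omega=1/(2M_0)$, with $M_0$ from Lemma 6. Call $n\in U$ *quiet* if $B(I)\le\omega^2|I|$ for every interval $I\subset U$ ending at $n$. An irregular $k\in U$ satisfies $\beta_k>\tau$ and $h_k\le2b\beta_k$. By Lemma 4(i), applied to finite subsets,
$$\sum_{n\in U,\ n\text{ not quiet}}s_n\le\frac4{\omega^2}\sum_{\beta_k>\tau}\beta_k. \tag{28}$$

**Step 3: We show that $s_n/\tau$ is bounded in terms of $N$ and $b$ when $n$ is quiet.**

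Let $K=8/\omega$, and suppose that $s_n>2\tau K^J$ for an integer $J\ge1$. For $0\le i\le J$, let $k_i$ be the last index before $n$ with $s_{k_i}\le2\tau K^i$. Put
$$I_i=[k_i+1,n]\subset U,\qquad y_i=x_{k_i},\qquad u_i=\frac{x_n-y_i}{|I_i|}.$$
The intervals $I_i$ decrease with $i$, and $\|u_i\|\le1$.

Fix $j\le J$. Since $n$ is quiet, Lemma 6 gives $D(I_j)\ge\omega|I_j|$. So there is a regular $k\in I_j$ with
$$\chi_k(y_j)\le-\omega|I_j|. \tag{29}$$
For $i<j$ we have $\sigma(y_i)\le bs_{k_i}\le h_k/K$. By (6) and (27),
$$\chi_k(y_i)\ge-|I_i|/K. \tag{30}$$
Let $l$ be a regular index of least level in $I_j$. The interval $[l+1,n]$, if nonempty, has depth zero. Hence $\|x_n-x_l\|\le M_0B(I_j)\le\omega|I_j|/2$. Since $\chi_k(x_l)\ge0$, we obtain
$$-\tfrac\omega2|I_j|\le\chi_k(x_n)\le|I_j|. \tag{31}$$

Taking $i=j-1$ in (29) and (30) gives
$$|I_{j-1}|-|I_j|\ge\|y_j-y_{j-1}\|\ge\omega|I_j|-|I_{j-1}|/K.$$
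Thus $|I_j|\le\frac{1+\omega/8}{1+\omega}|I_{j-1}|$. So there is an integer $J_0=J_0(\omega)\ge1$ such that $|I_j|\le\omega|I_i|/8$ whenever $j-i\ge J_0$. For such $i$ and $j$, (29)–(31) give
$$\langle\nu_k,u_j\rangle\ge\frac\omega2,\qquad\langle\nu_k,u_i\rangle\le\frac{|I_j|}{|I_i|}+\frac1K\le\frac\omega4.$$
The points $u_0,u_{J_0},u_{2J_0},\dots$ of the unit ball are therefore at mutual distance at least $\omega/4$. This bounds $J$ in terms of $N$ and $\omega$, as required.

**Step 4: We derive the assertions.**

Step 3 and (28) give (26). Letting $\tau\downarrow0$ gives the case $p=1$, and taking $\tau>\|\beta\|_\infty$ gives $p=\infty$. For $1<p<\infty$, multiply (26) by $\tau^{p-2}$ and integrate. Finally, if $\tau>\limsup\beta_n$, the right side of (26) is finite, so $s_n>M\tau$ for only finitely many $n$. □

**Theorem 3** *Let $H=\mathbb R^N$, let Assumptions 1 and 2 hold, and let $\{x_n\}$ be generated by Algorithm 3.2. There is $C=C(N,\zeta)$ such that*
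$$\|r\|_p\le C(R_0+\|\beta\|_p)\quad(1\le p\le\infty),\qquad\limsup r_n\le C\limsup\beta_n.$$
*If $\sum\beta_n<\infty$, then $\sum\|d_n\|<\infty$ and $\{x_n\}$ converges to a point of $\Omega$.*

*Proof* Normalize as in Step 1 of Theorem 1. Replacing $x_{-1},x_0$ by $P_\Omega x_0$ increases $\beta_0$ and $\beta_1$ by at most $R_0$. The derivation of (10) used only $\|d_n\|\le\zeta\|v_n\|+\beta_n$, so (10) still holds.

Let $\Psi(x,t)=\Phi(x)+\kappa t^2/2$ and $z_n=(x_n,\|v_n\|)$. Then $\Psi(z_n)=W_n$ and $\|z_{n+1}-z_n\|\le2S_n$, and the slope of $\Psi$ at $z_{n+1}$ is at most $S_n$. Theorem 2 applies with $s_{n+1}=S_n/(2\sqrt\mu)$, errors $\sqrt{\mu/2}\,\beta_n$ and $b=4\sqrt\mu$. This gives the estimates.

If $\sum\beta_n<\infty$, then $\sum r_n<\infty$. Hence $\sum\|d_n\|<\infty$, the sequence converges, and $\sigma(x_n)\to0$. By (6) and lower semicontinuity, the limit lies in $\Omega$. □

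**Definition 2** Let $a,a'>0$. A map $\mathcal A:H\to H$ is an *$(a,a')$-descent operator* for (1) if, for each $y$, there is $\xi\in\partial\varphi(\mathcal Ay)$ with
$$\psi(\mathcal Ay)+\langle\xi,\mathcal Ay-y\rangle\le\psi(y)-a\|\mathcal Ay-y\|^2,\qquad\|\xi+\nabla\psi(y)\|\le a'\|\mathcal Ay-y\|.$$

For $\varphi=0$ these are the usual sufficient decrease and relative error conditions. The map $\mathcal A$ need not be continuous.

**Theorem 4** (Bounded perturbation resilience) *Let $H=\mathbb R^N$, let Assumption 1 hold, and let $\mathcal A_n$ be $(a,a')$-descent operators. If $x_{n+1}=\mathcal A_n(x_n+e_n)$ and $\sum\|e_n\|<\infty$, then $\sum\|x_{n+1}-x_n\|<\infty$ and $\{x_n\}$ converges to a point of $\Omega$.*

*Proof* Let $n\ge1$, $y=x_n+e_n$ and $\varrho=\|x_{n+1}-y\|$. By convexity,
$$\varphi(x_{n+1})\le\varphi(x_n)+\langle\xi,x_{n+1}-x_n\rangle,\qquad\psi(y)\le\psi(x_n)+\langle\nabla\psi(y),e_n\rangle.$$
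Combining these with Definition 2 gives
$$\Phi(x_{n+1})\le\Phi(x_n)-a\varrho^2+a'\varrho\|e_n\|,\qquad\sigma(x_{n+1})\le(a'+L)\varrho.$$
Thus (H1) and (H2) hold at index $n+1$, for some $b=b(a,a',L)$, with
$$s_{n+1}=\frac{\sqrt a}2(\varrho+\|e_n\|),\qquad\beta_{n+1}^2=\Big(\frac a2+\frac{a'^2}{2a}\Big)\|e_n\|^2.$$
Replace $x_0$ by a minimizer, and choose $s_1$ and then $\beta_1$ so large that the conditions hold at index $1$. Theorem 2 gives $\sum s_n<\infty$. We conclude as in Theorem 3. □

**Remark 1** Theorem 4 covers the variable metric steps
$$\mathcal A_ny=\operatorname*{argmin}_x\Big\{\varphi(x)+\langle\nabla\psi(y),x\rangle+\tfrac12\langle U_n(x-y),x-y\rangle\Big\}$$
for arbitrary symmetric matrices with $(L/2+a)I\preceq U_n\preceq a'I$. Take $\xi=-\nabla\psi(y)-U_n(\mathcal A_ny-y)$ and use the descent lemma. No relation between $U_n$ and $U_{n+1}$ is needed.

**Remark 2** If $\varphi$ is block separable, Theorem 4 also covers sweeps of block proximal gradient steps. Each sweep updates every block once, in any order, with step sizes in a fixed compact subset of $(0,2/L)$. The first condition of Definition 2 follows by adding the descent inequalities of the blocks. The second follows from the Lipschitz continuity of $\nabla\psi$.

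### 3.1 Application to signal recovery problems

Consider the recovery of a signal from data $y$ by solving
$$\min_{x\in H}\ \tfrac12\|\mathsf Ax-y\|^2+\varphi(x),$$
where $\mathsf A\neq0$ is a bounded linear operator and $\varphi\in\Gamma_0(H)$ is a regularizer, such as a multiple of the $\ell^1$ norm. Suppose that a solution exists and that Assumption 2 holds with $L=\|\mathsf A\|^2$.

Inexact products with $\mathsf A$, inexact proximal steps and viscosity terms all lead to an iteration
$$x_{n+1}=T(\theta_n+e_n)+o_n,\qquad x_{-1}=x_0.$$
Put $o_{-1}=o_{-2}=0$. The points $x_n-o_{n-1}$ follow Algorithm 3.1 with perturbations $e_n+(1+\zeta_n)o_{n-1}-\zeta_no_{n-2}$. Moreover, $I-T$ is $2$-Lipschitz, and nonexpansiveness of the proximal map gives $\|x-Tx\|\le\lambda\sigma(x)$. Therefore
$$\big\|\{x_n-Tx_n\}_{n\ge1}\big\|_p\le C(R_0+\|e\|_p+\|o\|_p).$$
Here $C=C(p,\zeta)$ for $1<p<\infty$. If $H=\mathbb R^N$, one may take $C=C(N,\zeta)$ for all $1\le p\le\infty$. Neither constant depends on $\mathsf A$, $y$ or $\varphi$.

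For scheme (3) we have $o_n=\alpha_n(f(\theta_n)-T\theta_n)+e(\theta_n)$. With $\alpha_n=1/(n+1)$ and summable $e(\theta_n)$, every bounded orbit thus has residuals in $\ell^p$ for all $p>1$. The condition $\zeta_n\|x_n-x_{n-1}\|/\alpha_n\to0$ is not needed for this conclusion.

In $\mathbb R^N$, persistent errors of size at most $\varepsilon$ give
$$\limsup_{n\to\infty}\|x_n-Tx_n\|\le C(N,\zeta)\,\varepsilon,$$
however ill-conditioned $\mathsf A$ may be.

## 4 Examples

**Example 1** (The endpoints in infinite dimension) This is a standard linear obstruction; compare [8, 9]. Let $\{f_i\}_{i\ge1}$ be orthonormal in $H$, and take
$$\psi(x)=\tfrac12\sum_i2^{-i}\langle x,f_i\rangle^2,\qquad\varphi=0,\qquad\lambda=1,\qquad\zeta_n=0.$$
We use the bound $(1-2^{-i})^k\ge1/4$ for $k\le2^i$.

For $p=1$, let $x_0=\sum_if_i/i$ and $e_n=0$. If $2^{i-1}\le n<2^i$, then $\|x_{n+1}-x_n\|\ge2^{-i}/(4i)$. Hence $\|r\|_1\ge\sum_i1/(8i)=\infty$.

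For $p=\infty$, let $x_0=0$ and $m=2^J-1$. Put $e_{m-k}=f_i$ for $2^{i-1}\le k<2^i$ and $1\le i\le J$, and let the other perturbations vanish. Then $\langle\nabla\psi(x_m),f_i\rangle\ge1/8$ for each $i\le J$. Thus $\|r\|_\infty\ge\sqrt J/8$, while $R_0=0$ and $\|e\|_\infty=1$.

**Example 2** (Averagedness is not enough) On $\mathbb C=\mathbb R^2$, replace $T$ by multiplication by $\omega=(1+\mathrm e^{\mathrm i\varepsilon})/2$, with $\varepsilon>0$ small. This map is firmly nonexpansive. Let $\zeta_n=0$, $x_0=0$ and $e_n=(\omega/|\omega|)^n$. Then
$$|x_n-Tx_n|\ \longrightarrow\ \frac{|1-\omega|\,|\omega|}{1-|\omega|},$$
and the limit is asymptotic to $4/\varepsilon$ as $\varepsilon\to0$. Also $|x_{n+1}-x_n|\ge|x_n-Tx_n|-1$. Truncating $\{e_n\}$ after many terms shows that, for every $p$, the best constant bounding the steps is at least of order $1/\varepsilon$. So Theorems 1 and 3 cannot be deduced from the averagedness of $T$ alone.

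**Example 3** (The bound $\zeta<1$ is needed) Let $\Phi=0$ on $\mathbb R$ and $\zeta_n=1$. Then $x_{n+1}-x_n=e_0+\dots+e_n$, so (5) fails for every $p$.

## 5 Conclusions

For solvable convex problems, a constant step size at most $1/L$ and inertia bounded away from $1$, the steps and residuals of the inertial proximal gradient algorithm are controlled in $\ell^p$ by the perturbations and the initial distance, uniformly over the problem. This holds for $1<p<\infty$ in every Hilbert space, and for $p=1,\infty$ exactly in finite dimension. In finite dimension the same analysis shows that every sequence of descent operators with uniform constants is bounded perturbation resilient, and can therefore be superiorized.

The finite-dimensional constants given by the proof grow extremely fast with $N$, so the endpoint results are qualitative for large problems. We have not determined their true growth.

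## References

1. Combettes PL, Wajs VR (2005) Signal recovery by proximal forward–backward splitting. Multiscale Model Simul 4:1168–1200
2. Guo Y, Cui W (2018) Strong convergence and bounded perturbation resilience of a modified proximal gradient algorithm. J Inequal Appl 2018:103
3. Pakkaranang N, Kumam P, Berinde V, Suleiman YI (2020) Superiorization methodology and perturbation resilience of inertial proximal gradient algorithm with application to signal recovery. J Supercomput 76:9456–9477
4. Censor Y, Davidi R, Herman GT (2010) Perturbation resilience and superiorization of iterative algorithms. Inverse Probl 26:065008
5. Barshad K, Censor Y (2026) Strong convergence, perturbation resilience and superiorization of Generalized Modular String-Averaging with infinitely many input operators. arXiv:2603.14270
6. de Simon L (1964) Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine. Rend Sem Mat Univ Padova 34:205–223
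7. Blunck S (2001) Maximal regularity of discrete and continuous time evolution equations. Studia Math 146:157–176
8. Baillon JB (1980) Caractère borné de certains générateurs de semi-groupes linéaires dans les espaces de Banach. C R Acad Sci Paris 290:757–760
9. Kalton NJ, Portal P (2008) Remarks on $\ell_1$ and $\ell_\infty$-maximal regularity for power-bounded operators. J Aust Math Soc 84:345–365
10. Brezis H (1973) Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam
11. Böhm A, Daniilidis A (2020) Ubiquitous algorithms in convex optimization generate self-contracted sequences. arXiv:2003.04201
12. Manselli P, Pucci C (1991) Maximum length of steepest descent curves for quasi-convex functions. Geom Dedicata 38:211–227
13. Daniilidis A, David G, Durand-Cartagena E, Lemenant A (2015) Rectifiability of self-contracted curves in the Euclidean space and applications. J Geom Anal 25:1211–1239
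14. Daniilidis A, Deville R, Durand-Cartagena E (2019) Metric and geometric relaxations of self-contracted curves. J Optim Theory Appl 182:81–109
15. Stepanov E, Teplitskaya Y (2017) Self-contracted curves have finite length. J London Math Soc 96:455–481
16. Attouch H, Bolte J, Svaiter BF (2013) Convergence of descent methods for semi-algebraic and tame problems. Math Program 137:91–129
17. Frankel P, Garrigos G, Peypouquet J (2015) Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates. J Optim Theory Appl 165:874–900
18. Bolte J, Pauwels E (2022) Curiosities and counterexamples in smooth convex optimization. Math Program 195:553–603
19. Combettes PL, Vũ BC (2014) Variable metric forward–backward splitting with applications to monotone inclusions in duality. Optimization 63:1289–1318
20. Bauschke HH, Combettes PL (2011) Convex analysis and monotone operator theory in Hilbert spaces. Springer, New York
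21. Teboulle M, Vaisbourd Y (2023) An elementary approach to tight worst case complexity analysis of gradient based methods. Math Program 201:63–96
22. Bonnesen T, Fenchel W (1934) Theorie der konvexen Körper. Springer, Berlin
23. Sadeghi H, Banert S, Giselsson P (2021) Forward–backward splitting with deviations for monotone inclusions. arXiv:2112.00776
24. Lewis JL (1993) On very weak solutions of certain elliptic systems. Comm Partial Differential Equations 18:1515–1537
25. Attouch H, Cabot A (2018) Convergence rates of inertial forward–backward algorithms. SIAM J Optim 28:849–874
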